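\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\demo}{\hfill$\bullet$}

\begin{document}

\title{\Large\bf Anytime Safe Reinforcement Learning without Importance Weights:\\ Exact Thresholds for the Robust Safe Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

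\begin{abstract}
This paper asks whether a constrained reinforcement learning (RL) algorithm that reuses old episodes has to reweight them to keep every iterate safe. We answer this for the algorithm of Mestres, Marzabal, and Cort\'es, which is built on the Robust Safe Gradient Flow (RSGF) and has a barrier gain $\alpha$ and a quadratic coefficient $\beta$. Discarding the importance weights turns the RSGF into a system with distributed delay. For every delay distribution, we find the exact set of pairs $(\alpha,\beta)$ that make this system safe on all programs with $L$-Lipschitz constraint gradients. We then find the corresponding set for the stochastic algorithm with one new episode per iteration and stepsize $1/i$. When all past episodes are averaged, the conditions are $\alpha<1/4$ and $\beta\ge 8L/(3+\sqrt{1-4\alpha})$. Under them, a single initial batch makes the whole infinite sequence of iterates safe with any prescribed confidence, without constraint tightening or constraint qualifications. If either fails, there is a one-state problem on which the probability of a violation tends to one as the initial batch grows. With clipped weights, the critical gain is $1/2$ at every clipping level. We also prove convergence to stationary points and identify the local rate, whose exponent approaches $1/2$ at the critical gain.
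\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that trains on a physical system runs each of its intermediate policies, so each of them should satisfy the safety constraints. An algorithm with this property is called anytime safe. Episodes are also costly on such a system, which makes it attractive to reuse them. These two goals conflict, because an old episode describes a policy that the agent has since left. When the iterates approach the boundary of the safe set, old episodes overstate the remaining margin.

Mestres, Marzabal, and Cort\'es~\cite{MMC} address this conflict by feeding importance-weighted estimates to the Robust Safe Gradient Flow (RSGF). The weights bring into their bounds a factor that is exponential in the episode length. The variant that does best in their experiments clips the weights to $[0.8,1.2]$ and lies outside their analysis. Since so narrow an interval comes close to removing the weights, it is natural to ask whether they are needed at all. We show that the quadratic term of the RSGF can take their place, and we determine exactly when.

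\subsubsection*{Literature Review}

The RSGF adds a quadratic term to the constraints of the safe gradient flow~\cite{AC} (see also~\cite{MJ}), and its discretization is a moving balls method~\cite{AST}. Its use in RL begins with~\cite{MMC0,MMC}. The safety guarantees of~\cite{MMC} cover finitely many iterations. They ask, at each one, for a number of episodes proportional to the inverse square of an estimated margin. The closest subsequent work is~\cite{M26}, which admits biased estimates. It bounds the violation over a finite horizon by the bias plus a sampling term, and recovers exact feasibility by tightening the constraint. The method of~\cite{SWF} stays exactly feasible under bounded gradient errors, but needs exact function values. Log-barrier methods~\cite{UAKK,NK} and the primal-dual method of~\cite{UL} remain safe by measuring the margin with new batches, whose size grows as the margin shrinks.

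Averaging unweighted past estimates is an old device in stochastic programming~\cite{Rus}. In~\cite{LLK,TLHL}, such averages enter convex subproblems like the one used here, and~\cite{TLHL} applies this to constrained RL with as little as one new sample per iteration. These works take stepsizes that are negligible relative to the averaging rate, and they prove feasibility of the limit points only. When importance weights are used, the current iterate depends on the episodes being reweighted, an effect known as reuse bias~\cite{Ying}. The statistical bounds in~\cite{MMC} treat the iterate as fixed, so we do not rely on them.

Barrier functionals for delay systems are developed in~\cite{KMAO}. Our condition on $\alpha$ for the noiseless flow is the classical nonoscillation criterion for linear delay equations~\cite{GL}, and the functional in Lemma~\ref{lem:fact} is of the type used in~\cite{DSS}. To our knowledge, the exact condition on $\beta$ and the thresholds for the stochastic algorithm are new.

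\subsubsection*{Statement of Contributions}

Our results are as follows:
\begin{enumerate}
\item we give necessary and sufficient conditions for the RSGF to be safe when it is driven by an arbitrary fixed average of past values and gradients (Theorem~\ref{th:flow});
\item we give necessary and sufficient conditions for the RL algorithm, with unweighted replay and one new episode per iteration, to be safe forever with high probability. We also find the critical gain under clipping (Theorems~\ref{th:safe} and~\ref{th:sharp}). In contrast to~\cite{MMC,M26}, the horizon is infinite and the confidence is set once, by the initial batch. The original constraints hold exactly even though the estimates are biased;
\item we show that limit points are Fritz John points, and we identify the exponent of convergence at nondegenerate local minimizers (Theorems~\ref{th:conv} and~\ref{th:rate}).
\end{enumerate}

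\section{Preliminaries}

This section fixes notation and recalls what we need about delayed signals, Markov decision processes, and optimality conditions.

\emph{Notation:} We write $[q]=\{1,\dots,q\}$, $x_+=\max\{x,0\}$, and $\norm{\cdot}$ for the Euclidean norm. The point of $[1-\kappa,1+\kappa]$ closest to $x$ is $[x]_\kappa$.

\subsubsection*{Signals and Memories}
A \emph{signal} is a locally Lipschitz function on $\real$, or on an interval $(-\infty,T]$, that is constant on $(-\infty,0]$. A \emph{memory} is a probability measure $\mu$ on $[0,\infty)$. We set
\[
\bar v(t)=\int v(t-r)\,\mu(dr),\qquad M(s)=\int e^{sr}\mu(dr),
\]
and, when $s>0$ and $M(s)<\infty$,
\[
\alpha_s=\frac{s}{M(s)},\qquad \varrho(s)=\alpha_s\int re^{sr}\mu(dr).
\]
Given a signal $\theta$ in $\real^d$ and a function $V$, the averages of $V\circ\theta$ and $\nabla V\circ\theta$ are denoted $\bar V$ and $\overline{\nabla V}$. Relations involving derivatives of signals hold almost everywhere.

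\subsubsection*{Constrained Markov Decision Processes}
A constrained Markov decision process (CMDP) with policy $\pi_\theta$, $\theta\in\real^d$, generates an episode $\tau=(s_0,a_0,\dots,s_H,a_H,s_{H+1})$ with law $P_\theta$. We write $c_0(\tau)$ for the negative of its discounted reward, and $c_1(\tau),\dots,c_q(\tau)$, $q\ge1$, for its discounted costs. The value functions are $V_j(\theta)=\E_{P_\theta}[c_j]$. With $\chi_\theta(\tau)=\sum_{h=0}^H\log\pi_\theta(a_h|s_h)$, the importance weight is $dP_\theta/dP_{\theta'}=\exp(\chi_\theta-\chi_{\theta'})$. We let $g_j(\theta,\tau)$ be a single-episode gradient estimate, so that $\E_{P_\theta}[g_j(\theta,\cdot)]=\nabla V_j(\theta)$. Examples are $c_j\nabla\chi_\theta$ and the reward-to-go estimate of~\cite{MMC}.

\subsubsection*{Optimality Conditions}
Consider the program
\begin{equation}\label{eq:prog}
\min_{\theta\in\real^d}V_0(\theta)\quad\text{s.t.}\quad V_j(\theta)\le0,\ j\in[q],
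\end{equation}
with feasible set $\Cc$. A point $\theta\in\Cc$ is a \emph{Fritz John point} if no $\zeta\in\real^d$ satisfies $\nabla V_j(\theta)^\top\zeta<0$ for $j=0$ and all active $j$ at once. If the Mangasarian--Fromovitz constraint qualification (MFCQ) holds at such a point, it is a Karush--Kuhn--Tucker (KKT) point.

\section{Problem Statement}

We call $\theta$ safe if $\theta\in\Cc$, and we make the following assumptions.

\begin{assumption}\longthmtitle{Smoothness}\label{as:smooth}
The gradient $\nabla V_0$ is $L_0$-Lipschitz, and $\nabla V_1,\dots,\nabla V_q$ are $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}\longthmtitle{Bounded estimates}\label{as:bound}
For $0\le j\le q$, one has $|c_j|\le B$ and $\norm{g_j}\le B$.
\end{assumption}

Fix $\alpha,\beta>0$. For numbers $A=(A_1,\dots,A_q)$ and vectors $G=(G_0,\dots,G_q)$, define
\begin{equation}\label{eq:Xi}
\Xi(A,G)=\arg\min_{\xi\in\real^d}\ \tfrac12\norm{\xi+G_0}^2\quad\text{s.t.}\quad \alpha A_j+G_j^\top\xi+\tfrac\beta2\norm{\xi}^2\le0,\ j\in[q].
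\end{equation}
The RSGF is $\dot\theta=\Xi(V(\theta),\nabla V(\theta))$. The algorithm RSGF-RL of~\cite{MMC} takes Euler steps along $\Xi$, with importance-weighted averages over episodes as arguments.

\begin{problem}\label{prob}
Suppose that RSGF-RL reuses its past episodes, with the importance weights either replaced by one or clipped. Determine the pairs $(\alpha,\beta)$ for which every iterate remains safe.
\end{problem}

A uniform bound on the bias cannot settle Problem~\ref{prob}, because the margin tends to zero when the iterates converge to the boundary of $\Cc$. We use instead the fact that the bias is caused by the motion of the iterates, and that the quadratic term in~\eqref{eq:Xi} turns this same motion into margin.

\section{The Robust Safe Gradient Flow with Memory}

We first leave sampling noise aside. Given a memory $\mu$, consider
\begin{equation}\label{eq:flow}
\dot\theta(t)=\Xi\big(\bar V(t),\overline{\nabla V}(t)\big).
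\end{equation}
A solution is a signal that satisfies~\eqref{eq:flow} on some interval $[0,T]$. Its safety is governed by the equation
\begin{equation}\label{eq:char}
\lambda=\alpha M(\lambda).
\end{equation}
When~\eqref{eq:char} has a positive root, $\lambda$ denotes the smallest one, and we set
\begin{equation}\label{eq:beta}
\beta^*=\frac{4L\,(M(\lambda/2)-1)}{\lambda}.
\end{equation}
Since $s<\alpha M(s)$ on $[0,\lambda)$, the left derivative of $\alpha M$ at $\lambda$ is at most one. Since $\log M$ is convex, $\varrho(s)/s$ is nondecreasing. Hence
\begin{equation}\label{eq:rho}
\varrho(\lambda)\le1,\qquad\text{and}\qquad \alpha_s<\alpha,\quad\varrho(s)<1\quad\text{for }0<s<\lambda .
\end{equation}

\subsection{Effect of Stale Values and Gradients}

The first lemma handles the lag in the values.

\begin{lemma}\longthmtitle{Stale values}\label{lem:fact}
Let $s>0$ with $M(s)<\infty$, let $v$ be a scalar signal, and define
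\[
W(t)=W_s[v](t)=\frac{v(0)}{M(s)}+\int_0^te^{sr}\big(\dot v(r)+\alpha_s\bar v(r)\big)\,dr .
\]
\begin{enumerate}
\item[(i)] If $W\le0$ on $[0,T]$, then $e^{st}v(t)\le W(t)$ on $[0,T]$.
\item[(ii)] If $\varrho(s)\le1$ and $v\le0$ on $[0,T]$, then $\int_0^TW\le|v(0)|/s$.
\item[(iii)] Let $\varrho(s)<1$. If $W$ is bounded above, so is $e^{st}v(t)$. If $W(t)\to W_\infty\in\real$, then $e^{st}v(t)\to W_\infty/(1-\varrho(s))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde v(t)=e^{st}v(t)$, $\nu(dr)=e^{sr}\mu(dr)/M(s)$, and $k(r)=s\,\nu((r,\infty))$. Then $0\le k\le s$ and $\int_0^\infty k=\varrho(s)$. We claim that
\begin{equation}\label{eq:renew}
\tilde v(t)=W(t)+\int_0^\infty k(r)\tilde v(t-r)\,dr,\qquad t\ge0.
\end{equation}
The last term equals $s\int\big(\int_{t-r}^t\tilde v\big)\nu(dr)$. Its value at $t=0$ is $v(0)(1-1/M(s))$, and its derivative is $s\tilde v(t)-\alpha_se^{st}\bar v(t)$. Thus both sides of~\eqref{eq:renew} have the same initial value and derivative.

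(i): From $W(0)\le0$ we get $\tilde v\le0$ on $(-\infty,0]$. Then~\eqref{eq:renew} gives $\tilde v_+(t)\le s\int_0^t\tilde v_+$, so $\tilde v\le0$ by Gr\"onwall's inequality. Using~\eqref{eq:renew} again, $\tilde v\le W$.

(ii): Integrating~\eqref{eq:renew} yields $\int_0^TW\le-\int_0^T|\tilde v|+\varrho(s)\int_{-\infty}^T|\tilde v|\le|v(0)|/s$.

(iii): For each $T$, \eqref{eq:renew} gives $(1-\varrho(s))\sup_{t\le T}\tilde v_+\le|v(0)|+\sup W_+$. If $W$ converges, this applies to $\pm v$, so $\tilde v$ is bounded. Fatou's lemma then gives $\limsup\tilde v\le W_\infty+\varrho(s)\limsup\tilde v$, and the reverse inequality for $\liminf\tilde v$.
\end{proof}

The lag in the gradients is controlled by the recent displacement. For $s\ge0$ and $\ell\in\{1,2\}$, let $\norm{\phi}_{s,T}^2=\int_0^Te^{st}\norm{\phi(t)}^2dt$ and
\[
D_\ell(t)^\ell=\int\norm{\theta(t)-\theta(t-r)}^\ell\mu(dr),\qquad
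K_\ell(s)^\ell=\int\Big(\int_0^re^{su/2}du\Big)^\ell\mu(dr).
\]
Note that $\beta^*=2LK_1(\lambda)$. The next result is a weighted inequality of Hardy type.

\begin{lemma}\longthmtitle{Stale gradients}\label{lem:hardy}
Every signal $\theta$ satisfies $\norm{D_\ell}_{s,T}\le K_\ell(s)\norm{\dot\theta}_{s,T}$.
\end{lemma}
\begin{proof}
As $\dot\theta$ vanishes at negative times, $\norm{\dot\theta(\cdot-u)}_{s,T}\le e^{su/2}\norm{\dot\theta}_{s,T}$. Minkowski's inequality gives $\norm{\theta-\theta(\cdot-r)}_{s,T}\le\norm{\dot\theta}_{s,T}\int_0^re^{su/2}du$. For $\ell=1$, integrate this against $\mu$ and use Minkowski's inequality again. For $\ell=2$, integrate its square.
\end{proof}

Together, the lemmas show how much additional error the flow tolerates.

\begin{proposition}\longthmtitle{Error budget}\label{prop:budget}
Suppose that Assumption~\ref{as:smooth} holds, $\lambda$ exists, and $\beta\ge\beta^*$. Let $j\in[q]$, $\phi\ge0$, and let $\theta$ be a signal with
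\[
\alpha\bar V_j+\overline{\nabla V_j}^{\top}\dot\theta+\tfrac\beta2\norm{\dot\theta}^2\le\phi\quad\text{on }[0,T].
\]
If $b=-V_j(\theta(0))/M(\lambda)-\int_0^Te^{\lambda t}\phi(t)\,dt$ is nonnegative, then $V_j(\theta(t))\le-be^{-\lambda t}$ on $[0,T]$.
\end{proposition}
\begin{proof}
The signal $v=V_j\circ\theta$ satisfies $\dot v+\alpha\bar v\le\phi-\frac\beta2\norm{\dot\theta}^2+LD_1\norm{\dot\theta}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hardy},
\[
W_\lambda[v](t)\le-b-\tfrac12(\beta-\beta^*)\norm{\dot\theta}_{\lambda,t}^2\le-b .
\]
Lemma~\ref{lem:fact}(i) completes the proof.
\end{proof}

\subsection{The Exact Safe Region}

Neither condition on $(\alpha,\beta)$ in Proposition~\ref{prop:budget} can be weakened. To show this, we use the programs with $\theta=(x,y)\in\real^2$, $q=1$, and
\begin{equation}\label{eq:test}
V_1=L(1-\cos x+\sin y),\qquad V_0=-V_1+\omega(1+\beta)(1-\cos x),\qquad\omega\ge0.
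\end{equation}

\begin{theorem}\longthmtitle{Safety of the RSGF with memory}\label{th:flow}
Fix a memory $\mu$ and $L,\alpha,\beta>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] for every program satisfying Assumption~\ref{as:smooth}, every solution of~\eqref{eq:flow} that starts in $\Cc$ stays in $\Cc$;
\item[(ii)] equation~\eqref{eq:char} has a positive root and $\beta\ge\beta^*$.
\end{enumerate}
If (ii) fails, a solution for one of the programs~\eqref{eq:test} leaves $\Cc$ from a strictly feasible point.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:budget} with $\phi=0$ shows that (ii) implies (i). Suppose now that (ii) fails, and consider~\eqref{eq:test}.

\emph{Step 1: reduction to a limit system.} For $q=1$, $\Xi$ is the projection of $-G_0$ onto a ball. At $\theta=0$ the data are $A_1=0$ and $G_1=-G_0=(0,L)$, so $-G_0$ lies outside this ball. For all nearby data, the constraint in~\eqref{eq:Xi} is therefore active, and $\Xi$ is the smooth function
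\begin{equation}\label{eq:closed}
\Xi=\frac1\beta\Big(-G_1+\sqrt{\norm{G_1}^2-2\alpha\beta A_1}\ \frac{G_1-\beta G_0}{\norm{G_1-\beta G_0}}\Big).
\end{equation}
Let $X=\overline{\sin x}$, $Y=\overline{\cos y}$, and $v=V_1\circ\theta$. Along~\eqref{eq:flow}, we have $G_1=L(X,Y)$ and $G_1-\beta G_0=(1+\beta)((L-\beta\omega)X,LY)$. Substituting in~\eqref{eq:closed},
\begin{equation}\label{eq:exp}
\dot\theta=(-\omega X,0)+O(X^2+|\bar v|).
\end{equation}
Take $\sigma\in\{0,1\}$ and a small $\eta>0$. Start at $x=\sigma\eta$, with $y=O(\eta^2)$ chosen so that $V_1=-\eta^2$. The origin is an equilibrium, and near it the right side of~\eqref{eq:flow} is Lipschitz in the history for the supremum norm. Hence, for fixed $T$ and small $\eta$, Picard iteration and Gr\"onwall's inequality give a solution on $[0,T]$ with $\theta,\dot\theta=O(\eta)$. Since the constraint is active,
\[
\dot v+\alpha\bar v=-\tfrac\beta2\norm{\dot\theta}^2+\big(\nabla V_1(\theta)-\overline{\nabla V_1}\big)^\top\dot\theta .
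\]
It follows that $v=O(\eta^2)$. Then~\eqref{eq:exp} gives $\dot x=-\omega\bar x+O(\eta^2)$ and $\dot y=O(\eta^2)$. By Gr\"onwall's inequality, $(x/\eta,\dot x/\eta,v/\eta^2)$ converges uniformly on $[0,T]$ to $(\mathsf x,\dot{\mathsf x},\mathsf v)$ as $\eta\to0$, where the signals $\mathsf x$ and $\mathsf v$ solve
\[
\dot{\mathsf x}=-\omega\bar{\mathsf x},\qquad
\dot{\mathsf v}+\alpha\bar{\mathsf v}=-\tfrac\beta2\dot{\mathsf x}^2+L\dot{\mathsf x}(\mathsf x-\bar{\mathsf x}),\qquad \mathsf x(0)=\sigma,\quad\mathsf v(0)=-1 .
\]
It remains to choose $\sigma$ and $\omega$ so that $\mathsf v(T)>0$ for some $T$.

\emph{Step 2: the case $\beta<\beta^*$.} Take $\sigma=1$ and $\omega=\alpha_{\lambda/2}$. Then $W_{\lambda/2}[\mathsf x]$ is a positive constant, so $e^{\lambda t/2}\mathsf x\to c>0$ by~\eqref{eq:rho} and Lemma~\ref{lem:fact}(iii). Dominated convergence gives $e^{\lambda t/2}\bar{\mathsf x}\to cM(\lambda/2)$, and hence $e^{\lambda t/2}\dot{\mathsf x}\to-c\lambda/2$. Therefore
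\[
e^{\lambda t}(\dot{\mathsf v}+\alpha\bar{\mathsf v})\to\frac{c^2\lambda^2}{8}(\beta^*-\beta)>0 .
\]
Thus $W_\lambda[\mathsf v]\to\infty$, and Lemma~\ref{lem:fact}(ii) shows that $\mathsf v$ takes a positive value.

\emph{Step 3: the case where~\eqref{eq:char} has no positive root.} Take $\sigma=\omega=0$, and suppose that $\mathsf v\le0$ on $\real$. Then $\mathsf v$ is nondecreasing, so $\dot{\mathsf v}\ge-\alpha\mathsf v$ and $|\mathsf v(t)|\le e^{-\alpha t}$. Hence $|\mathsf v(t)|=\Pb(Z>t)$ for a positive random variable $Z$ with finite moments. Its density on $(0,\infty)$ is $\alpha\Pb(Z+Z'>t)$, where $Z'\sim\mu$ is independent of $Z$. With $\mathsf a_k=\E[Z^k]/k!$ and $\mathsf b_k=\E[Z'^k]/k!$, this gives
\[
\mathsf a_k=\alpha\,\frac{\E[(Z+Z')^{k+1}]}{(k+1)!}=\alpha\sum_{l=0}^{k+1}\mathsf b_l\,\mathsf a_{k+1-l}.
\]
Here $\mathsf b_2>0$, since otherwise $M\equiv1$ and $\alpha$ is a root. The terms $l=0$ and $l=2$ show that the ratios $\mathsf r_k=\mathsf a_k/\mathsf a_{k+1}$ lie in $[\alpha,1/(\alpha\mathsf b_2)]$. They satisfy $\mathsf r_k=\alpha\sum_{l=0}^{k+1}\mathsf b_l\prod_{m=k+1-l}^{k}\mathsf r_m$. By Fatou's lemma, $s=\liminf\mathsf r_k$ satisfies $s\ge\alpha\sum_l\mathsf b_ls^l=\alpha M(s)$. Then~\eqref{eq:char} has a root in $(0,s]$, a contradiction.
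\end{proof}

\section{Replay-Based Reinforcement Learning}

We now return to the CMDP and specify how episodes are reused, a choice that~\cite{MMC} leaves open.

\subsubsection*{Replay profile}
Let $U$ be a random variable in $(0,1]$ with a bounded nondecreasing density $f$. At iteration $i$, episode $k\in[i]$ receives the deterministic share $w_{ik}=\Pb(\lceil iU\rceil=k)$. For $f\equiv1$, this is the plain average of all episodes so far. From here on, $\mu$ is the law of $-\log U$, so $M(s)=\E[U^{-s}]$. We define the \emph{critical gain}
\[
\alpha^*=\alpha_{1/2}=\frac1{2\,\E[U^{-1/2}]}.
\]

\begin{lemma}\longthmtitle{Memory of a replay profile}\label{lem:profile}
One has $\mu((r,\infty))\le e^{-r}$, and $\varrho(s)\le s/(1-s)$ for $0<s<1$. Consequently, $\alpha_s$ is strictly increasing on $(0,1/2]$, and $\alpha<\alpha^*$ if and only if $\lambda$ exists and $\lambda<1/2$.
\end{lemma}
\begin{proof}
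The distribution function of $U$ is convex on $[0,1]$, so $\Pb(U\le u)\le u$. Under the density $(1-s)u^{-s}$, the decreasing function $-\log u$ has mean $1/(1-s)$ and has nonpositive covariance with the nondecreasing function $f$. This is the bound on $\varrho$. Finally, $\frac d{ds}\log\alpha_s=(1-\varrho(s))/s$.
\end{proof}

\subsubsection*{Estimates}
Given a clipping level $\kappa\in[0,1)$, let $\rho_k(\theta)=\exp(\chi_\theta(\tau_k)-\chi_{\theta_k}(\tau_k))$ and
\begin{equation}\label{eq:est}
\widehat V_{j,i}=\sum_{k=1}^iw_{ik}\,[\rho_k(\theta_i)]_\kappa\,c_j(\tau_k),\qquad
\widehat G_{j,i}=
\begin{cases}
\sum_{k=1}^iw_{ik}\,g_j(\theta_k,\tau_k),&\kappa=0,\\[2pt]
\sum_{k=1}^iw_{ik}\,[\rho_k(\theta_i)]_\kappa\,g_j(\theta_i,\tau_k),&\kappa>0.
\end{cases}
\end{equation}
For $\kappa=0$, these are averages of the on-policy estimates as they were first computed, with no correction. For $\kappa>0$, they are the estimates of~\cite{MMC} with clipped weights, averaged with the shares $w_{ik}$. Algorithm~\ref{alg} gives the resulting method.

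\begin{algorithm}[htb]
\caption{RSGF-RL with replay}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters}: $\alpha$, $\beta$, $f$, $\kappa$, initial batch size $n$
\State Set $\theta_1=\dots=\theta_n=\theta_0$ and generate $\tau_1,\dots,\tau_{n-1}$ with $\pi_{\theta_0}$
\For{$i=n,n+1,\dots$}
\State Generate one episode $\tau_i$ with $\pi_{\theta_i}$ and form~\eqref{eq:est}
\State Set $\xi_i=\Xi(\widehat V_{\cdot,i},\widehat G_{\cdot,i})$, or $\xi_i=0$ if~\eqref{eq:Xi} is infeasible
\State Set $\theta_{i+1}=\theta_i+\xi_i/i$
\EndFor
\end{algorithmic}
\end{algorithm}

The last assumption is needed only when $\kappa>0$. In that case we set $\varsigma=S/\log(1+\kappa)$.

\begin{assumption}\longthmtitle{Regularity of the policy}\label{as:score}
One has $\norm{\nabla\chi_\theta}\le S$, and each $g_j(\cdot,\tau)$ is Lipschitz, uniformly in $\tau$.
\end{assumption}

\section{Anytime Safety and Convergence Guarantees under Replay}

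Throughout this section, Assumptions~\ref{as:smooth} and~\ref{as:bound} hold, and so does Assumption~\ref{as:score} if $\kappa>0$. The letter $C$ denotes positive constants that depend only on $\alpha$, $\beta$, $f$, $\kappa$, and the constants in these assumptions. We let $\Fc_k$ be the $\sigma$-algebra generated by $\tau_1,\dots,\tau_k$.

\subsection{Statistical Properties of Estimates}

Let $t_i=\log(i/n)$, and let $\theta(\cdot)$ be the piecewise affine signal with $\theta(t_i)=\theta_i$. Whenever $t\ge0$ and $i$ appear together, $t\in[t_i,t_{i+1})$. Fix $\delta\in(0,1)$, assume $n\ge\log(2qn/\delta)$, and define
\[
\eps(t)=e^{-t/2}\sqrt{\frac{t+\log(2qn/\delta)}{n}} .
\]
Then $\eps^2\le2$ and $\log(2qi/\delta)/i\le2\eps(t)^2$. The constraints in~\eqref{eq:Xi} give $\frac\beta2\norm{\xi_i}^2\le\alpha B+B\norm{\xi_i}$. Since $\dot\theta=\xi_i/(i\log(1+1/i))$, we have
\begin{equation}\label{eq:speed}
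\norm{\xi_i}\le\norm{\dot\theta(t)}\le C,\qquad\norm{\dot\theta(t)-\xi_i}+\norm{\theta(t)-\theta_i}\le C\eps(t)^2 .
\end{equation}

\begin{proposition}\longthmtitle{Replayed estimates}\label{prop:est}
There is an event $\Omega$ with $\Pb(\Omega)\ge1-\delta$ on which, for all $t\ge0$ and $0\le j\le q$:
\begin{enumerate}
\item[(i)] if $\kappa=0$ and $z_j(t)=\sum_kw_{ik}(c_j(\tau_k)-V_j(\theta_k))$, then
\[
|\widehat V_{j,i}-\bar V_j(t)-z_j(t)|\le C\eps(t)^2,\qquad|z_j(t)|+\norm{\widehat G_{j,i}-\overline{\nabla V_j}(t)}\le C\eps(t);
\]
\item[(ii)] if $\kappa>0$, then
\begin{align*}
|\widehat V_{j,i}-V_j(\theta(t))|&\le2B\varsigma^2D_2(t)^2+C\sqrt d\,\eps(t),\\
\norm{\widehat G_{j,i}-\nabla V_j(\theta(t))}&\le2B\varsigma D_1(t)+C\sqrt d\,\eps(t).
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\psi$ be a Lipschitz map on $\real^d$. With expectations over $U$ only, $\sum_kw_{ik}\psi(\theta_k)=\E[\psi(\theta(t_{\lceil iU\rceil}))]$ and $\bar\psi(t)=\E[\psi(\theta(t+\log U))]$. The two time arguments differ by at most $1/i+\log(\lceil iU\rceil/(iU))$. The mean of this logarithm is at most $(\sup f)\,i^{-1}\sum_{k\le i}1/k$, because $\int_{k-1}^k\log(k/u)\,du\le1/k$. By~\eqref{eq:speed},
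\begin{equation}\label{eq:quad}
\Big\lVert\sum_kw_{ik}\psi(\theta_k)-\bar\psi(t)\Big\rVert\le C\operatorname{Lip}(\psi)\,\eps(t)^2 .
\end{equation}

(i): The first bound is~\eqref{eq:quad} for the $B$-Lipschitz function $V_j$. Since $\theta_k$ is $\Fc_{k-1}$-measurable, $c_j(\tau_k)-V_j(\theta_k)$ and $g_j(\theta_k,\tau_k)-\nabla V_j(\theta_k)$ are martingale differences bounded by $2B$. Also, $\sum_kw_{ik}^2\le(\sup f)/i$. For each $i$, apply Lemma~\ref{lem:pinelis} to the $2(q+1)$ weighted sums, each with failure probability $\delta/(2(q+1)i(i+1))$. With probability at least $1-\delta$, all the sums have norm at most $C\eps(t)$. The second bound follows from this and~\eqref{eq:quad} for $\nabla V_j$.

(ii): Replace $\theta_i$ in~\eqref{eq:est} by a deterministic $\theta$. The functions $[\rho_k(\theta)]_\kappa c_j(\tau_k)$ and $[\rho_k(\theta)]_\kappa g_j(\theta,\tau_k)$ are bounded by $2B$ and are $C$-Lipschitz in $\theta$, as are their conditional means given $\Fc_{k-1}$. The iterate $\theta_i$ lies in a ball of radius $Ci$ about $\theta_0$, which has a $(1/i)$-net of at most $(Ci^2)^d$ points. Argue as in (i), with a further union bound over this net. With probability at least $1-\delta$, each sum is then within $C\sqrt d\,\eps(t)$ of the corresponding sum of conditional means, uniformly on the ball, and in particular at $\theta_i$.

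These means differ from $V_j(\theta)$ and $\nabla V_j(\theta)$ by at most $B\,\E\big[|[\rho_k(\theta)]_\kappa-\rho_k(\theta)|\,\big|\,\Fc_{k-1}\big]$. The expectation is at most $2$, since $|[\rho]_\kappa-\rho|\le|\rho-1|$. It vanishes when $\varsigma\norm{\theta-\theta_k}\le1$, since no weight is then clipped. So it is at most $2\min\{1,\varsigma\norm{\theta-\theta_k}\}^\ell$ for both $\ell=1$ and $\ell=2$. Now use~\eqref{eq:speed} and~\eqref{eq:quad} with $\psi=\min\{1,\varsigma\norm{\theta(t)-\cdot}\}^\ell$.
\end{proof}

\subsection{Safety Guarantees}

Proposition~\ref{prop:budget} weighs errors by $e^{\lambda t}$, while the sampling error decays essentially like $e^{-t/2}$. When $\lambda<1/2$, the initial margin can therefore absorb all future sampling errors.

\begin{theorem}\longthmtitle{Safety at all iterations}\label{th:safe}
Let $m_0=-\max_{j\in[q]}V_j(\theta_0)>0$. For a large enough constant $C$, the following hold on $\Omega$, and hence with probability at least $1-\delta$.
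\begin{enumerate}
\item[(i)] If $\kappa=0$, $\alpha<\alpha^*$, $\beta\ge\beta^*$, and $n\ge Cm_0^{-2}\log(2qn/\delta)$, then
\[
V_j(\theta_i)\le-\frac{m_0}{2M(\lambda)}\Big(\frac ni\Big)^{\lambda}\qquad\text{for all }i\ge n,\ j\in[q].
\]
\item[(ii)] If $\kappa>0$, $\alpha<1/2$, $\beta\ge6B\varsigma+19B\varsigma^2$, and $n\ge Cd\,m_0^{-2}\log(2qn/\delta)$, then $V_j(\theta_i)\le-\frac{m_0}2(n/i)^\alpha$ for all $i\ge n$, $j\in[q]$.
\end{enumerate}
In both cases, $\theta(t)\in\Cc$ for all $t$, and $\xi=0$ is strictly feasible in every subproblem.
\end{theorem}
\begin{proof}
We show by induction on $i\ge n$ that $\widehat V_{j,i}<0$ for all $j\in[q]$. Suppose this holds at all iterations before $i$, so that their subproblems are feasible.

(i): By~\eqref{eq:speed} and Proposition~\ref{prop:est}(i), the inequality in Proposition~\ref{prop:budget} holds on $[0,t_i]$ with $\phi=C\eps$. Lemma~\ref{lem:profile} gives $\lambda<1/2$, so
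\begin{equation}\label{eq:int}
\sup_{t\ge0}e^{\lambda t}\eps(t)+\int_0^\infty e^{\lambda t}\eps(t)\,dt\le C\sqrt{\log(2qn/\delta)/n}.
\end{equation}
Let $b=m_0/(2M(\lambda))$. By the condition on $n$ and Proposition~\ref{prop:budget}, $V_j(\theta(t))\le-be^{-\lambda t}$ on $[0,t_i]$. Hence $\bar V_j(t_i)\le-be^{-\lambda t_i}$, and $\widehat V_{j,i}\le-be^{-\lambda t_i}+C\eps(t_i)<0$ by~\eqref{eq:int}.

(ii): Let $v=V_j\circ\theta$. On $[0,t_i]$, Proposition~\ref{prop:est}(ii) and $2\alpha<1$ give
\[
\dot v+\alpha v\le-\tfrac\beta2\norm{\dot\theta}^2+B\varsigma^2D_2^2+2B\varsigma D_1\norm{\dot\theta}+C\sqrt d\,\eps .
\]
By Lemma~\ref{lem:profile}, $K_\ell(s)$ is at most its value for the unit exponential law. This gives $K_1(\alpha)\le4/3$, $K_2(\alpha)^2\le16/3$, and $K_1(2\alpha)\le2$. The Cauchy--Schwarz inequality gives $e^{\alpha t}D_2(t)^2\le K_1(2\alpha)\norm{\dot\theta}_{\alpha,t}^2$. Multiply the displayed inequality by $e^{\alpha t}$ and integrate. Using Lemma~\ref{lem:hardy}, and~\eqref{eq:int} with $\alpha$ in place of $\lambda$, we obtain
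\[
e^{\alpha t}\big(v(t)+2B\varsigma^2D_2(t)^2\big)\le-\frac{m_0}2-\Big(\frac\beta2-\frac83B\varsigma-\frac{28}3B\varsigma^2\Big)\norm{\dot\theta}_{\alpha,t}^2\le-\frac{m_0}2
\]
on $[0,t_i]$. Hence $\widehat V_{j,i}\le-\frac{m_0}2e^{-\alpha t_i}+C\sqrt d\,\eps(t_i)<0$.
\end{proof}

\begin{remark}\longthmtitle{Size of the initial batch}
{\rm Up to the constant and the term $\log n$, the batch in (i) is what Hoeffding's inequality requires just to certify that $\theta_0$ is safe. It depends on the dimension and the episode length only through $B$, $L$, and $L_0$, and it involves no lower bound on the action probabilities. \demo}
\end{remark}

We next prove the converse. It includes the critical gains themselves, and it shows that no choice of $\beta$ makes up for a gain that is too large.

\begin{theorem}\longthmtitle{Sharpness of the thresholds}\label{th:sharp}
Fix $f$ and $L,\alpha,\beta>0$, and suppose one of the following holds:
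\begin{enumerate}
\item[(a)] $\kappa=0$ and $\alpha\ge\alpha^*$;
\item[(b)] $\kappa>0$ and $\alpha\ge1/2$;
\item[(c)] $\kappa=0$, $\alpha<\alpha^*$, and $\beta<\beta^*$.
\end{enumerate}
Then there are a CMDP with one state, one constraint, and at most four actions, satisfying Assumptions~\ref{as:smooth}--\ref{as:score}, and a point $\theta_0$ with $V_1(\theta_0)<0$, such that
\[
\lim_{n\to\infty}\Pb\big(V_1(\theta_i)>0\text{ for some }i\big)=1 .
\]
\end{theorem}
\begin{proof}
In all cases, an episode is a single action and $g_j=c_j\nabla\chi_\theta$. Let $E$ be the event that all iterates are safe. It suffices to show, for each $\delta$, that $\Pb(E)\le\delta$ for large $n$.

(a): Let $d=1$, $a\in\{\pm1\}$, $\pi_\theta(a)=\frac12+\frac a4\sin\theta$, and $c_1=-c_0=2La$. Then $V_1=-V_0=L\sin\theta$. Take $\theta_0=-\eta$, where $\eta>0$ is small and independent of $n$ and $\delta$. Let $n$ be large enough that $\eps\le\eta$. Write $v=V_1\circ\theta$, $m=-v$, and $z=z_1$.

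\emph{Step 1: the dynamics on $E\cap\Omega$.} The steps have length at most $C/n$, so safe iterates cannot cross the unsafe interval $(0,\pi)$. Hence $\theta(t)\le0$ for all $t$. Let $T_1$ be the first time at which $\theta(t)=-2\eta$. Before $T_1$, we have $0\le m\le2L\eta$, and $(\widehat V_{1,i},\widehat G_{0,i},\widehat G_{1,i})$ is within $C\eta$ of $(0,-L,L)$. So the constraint is active, and~\eqref{eq:closed} gives $|\xi_i|\le C|\widehat V_{1,i}|\le C(\bar m+\eps)$. Since $L(1-\cos\theta)\le m$, we also have $|V_1'(\theta)-\widehat G_{1,i}|\le m+\bar m+C\eps$. Using the active constraint, \eqref{eq:speed}, and Proposition~\ref{prop:est}(i),
\begin{equation}\label{eq:lin}
\dot v+\alpha\bar v=-\alpha z+\Delta,\qquad|\Delta|\le C(\bar m+\eps)(m+\bar m+\eps).
\end{equation}
Lemma~\ref{lem:profile} gives $\alpha_{2/5}<\alpha$. For small $\eta$, \eqref{eq:lin} thus implies $\dot m+\alpha_{2/5}\bar m\le C\eps$. In particular $m(t)\le m(0)+C\int_0^\infty\eps$, so $T_1=\infty$ for large $n$. Moreover, $W_{2/5}[m]$ is bounded above. By Lemma~\ref{lem:fact}(iii), $m$ and $\bar m$ are $O(e^{-2t/5})$, and hence $\int_0^\infty e^{t/2}|\Delta|\,dt<\infty$.

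Since $\bar v\le0$ and $\alpha_{1/2}\le\alpha$, we have $\dot v+\alpha_{1/2}\bar v\ge-\alpha z+\Delta$. Lemma~\ref{lem:fact}(ii) applies with $s=1/2$, because $\varrho(1/2)\le1$. It shows that $E\cap\Omega$ is contained in the event
\[
E'=\Big\{\liminf_{T\to\infty}\frac{Q_T}T>-\infty\Big\},\qquad Q_T=\int_0^T(T-t)e^{t/2}z(t)\,dt .
\]

\emph{Step 2: $E'$ has probability zero.} We have $z(t)=\sum_kw_{ik}N_k$, where the $N_k$ are martingale differences with $|N_k|\le4L$ and conditional variance at least $L^2$. Thus $Q_T=\sum_kb_{k,T}N_k$ is a finite sum with deterministic coefficients, and
\[
\frac{b_{k,T}}T\ \uparrow\ b_k=\sum_{i\ge\max\{k,n\}}w_{ik}\int_{t_i}^{t_{i+1}}e^{t/2}dt<\infty\qquad\text{as }T\to\infty .
\]
Since $\sum_kw_{ik}=1$, we have $\sum_{k\le K}b_k\ge2(\sqrt{(K+1)/n}-1)$ for $K\ge n$. The partial sums of a square-summable sequence are $o(\sqrt K)$, so $\sum_kb_k^2=\infty$.

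Fix $K$, and let $\sigma_T^2=\sum_{k>K}b_{k,T}^2$ and $Y_T=\sigma_T^{-1}\sum_{k>K}b_{k,T}N_k$. Then $\sigma_T/T\to\infty$. Given $\Fc_K$, the variable $Y_T$ has mean zero and second moment at least $L^2$. By Lemma~\ref{lem:pinelis}, its fourth moment is at most $C$. Lemma~\ref{lem:anti} yields $\Pb(Y_T\le-c\mid\Fc_K)\ge c$, with $c>0$ independent of $K$ and $T$. By Fatou's lemma, with conditional probability at least $c$, we have $Y_T\le-c$ for infinitely many integers $T$. In that case $E'$ fails, since the first $K$ terms of $Q_T$ are $O(T)$. Therefore $\Pb(E'\mid\Fc_K)\le1-c$ for every $K$, and Lemma~\ref{lem:levy} gives $\Pb(E')=0$. Hence $\Pb(E)\le\delta$.

(b): Use the same CMDP. For small $\eta$, no weight is clipped while the iterates stay in $[-2\eta,0]$. Let $\psi_k=1/(2\pi_{\theta_k}(a_k))$, where $a_k$ is the action of episode $k$. Then
\[
\widehat V_{1,i}=\sum_kw_{ik}N_k+V_1(\theta_i)\sum_kw_{ik}\psi_k,\qquad
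\widehat G_{1,i}=V_1'(\theta_i)\sum_kw_{ik}\psi_k,\qquad N_k=2La_k\psi_k .
\]
Both $N_k$ and $\psi_k-1$ are bounded martingale differences, and $L\le|N_k|\le4L$. Put $z=\sum_kw_{ik}N_k$. As in Proposition~\ref{prop:est}(i), we have $|z|+|\sum_kw_{ik}\psi_k-1|\le C\eps$ for all $t$ with probability at least $1-\delta$. Use this event in place of $\Omega$. Then~\eqref{eq:lin} holds with the averages taken for the point mass at zero, for which $\alpha_s=s$ and $\varrho\equiv0$. Steps 1 and 2 apply with this memory.

(c): Take the program~\eqref{eq:test} and the solution $\theta^\infty$ from the proof of Theorem~\ref{th:flow}, with $V_1(\theta^\infty(T))>0$, and let $\theta_0=\theta^\infty(0)$. For $b=2\max_j\sup|V_j|$, this program is the CMDP with actions $(a^0,a^1)\in\{\pm1\}^2$, returns $c_j=ba^j$, and policy $\pi_\theta(a)=\prod_{j=0}^1\frac12(1+a^jV_j(\theta)/b)$.

On $[0,T]$, the averaged data of $\theta^\infty$ stay in a compact subset of an open ball on which $\Xi$ is Lipschitz. Let $R(t)=\sup_{r\le t}\norm{\theta(r)-\theta^\infty(r)}$. On $\Omega$, as long as $R(t)$ and $\eps(t)$ are small, \eqref{eq:speed} and Proposition~\ref{prop:est}(i) give $\norm{\dot\theta-\dot\theta^\infty}\le C(R+\eps)$. By Gr\"onwall's inequality, $R(T)\to0$ uniformly on $\Omega$ as $n\to\infty$. Some iterate is within $C/n$ of $\theta(T)$, so $E\cap\Omega$ is empty for large $n$.
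\end{proof}

\subsection{Convergence Guarantees}

It remains to show that the unweighted algorithm also makes progress on~\eqref{eq:prog}.

\begin{theorem}\longthmtitle{Stationarity of limit points}\label{th:conv}
In the setting of Theorem~\ref{th:safe}(i), suppose that $L_0\,\E[\log(1/U)]<1$. Then, on $\Omega$, every limit point of $\{\theta_i\}$ is a Fritz John point of~\eqref{eq:prog}, and is a KKT point if it satisfies MFCQ.
\end{theorem}
\begin{proof}
The vector $\xi_i$ is the projection of $-\widehat G_{0,i}$ onto a convex set that contains zero, so $\widehat G_{0,i}^\top\xi_i\le-\norm{\xi_i}^2$. Hence
\[
\tfrac d{dt}V_0(\theta)\le-\norm{\dot\theta}^2+L_0D_1\norm{\dot\theta}+C\eps .
\]
Since $|V_0|\le B$ and $K_1(0)=\E[\log(1/U)]$, Lemma~\ref{lem:hardy} with $s=0$ gives $\int_0^\infty\norm{\dot\theta}^2<\infty$.

Let $\theta(T_l)\to\theta^*\in\Cc$ with $T_l\to\infty$. Then $\theta(T_l+\cdot)\to\theta^*$ uniformly on compact intervals. The functions $V_j$ and $\nabla V_j$ are bounded, so by Proposition~\ref{prop:est}(i) the estimates used on $[T_l,T_l+1]$ converge uniformly to the exact data at $\theta^*$.

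Suppose $\theta^*$ is not a Fritz John point. For these data, a small multiple $\zeta$ of a common descent direction satisfies all constraints of~\eqref{eq:Xi} strictly, and $\nabla V_0(\theta^*)^\top\zeta+\frac12\norm\zeta^2=-2c<0$. For large $l$, $\zeta$ is feasible in every subproblem on $[T_l,T_l+1]$. There, $-B\norm{\xi_i}\le\widehat G_{0,i}^\top\xi_i+\frac12\norm{\xi_i}^2\le-c$. So $\norm{\dot\theta}\ge c/B$ on these intervals, which contradicts $\int_0^\infty\norm{\dot\theta}^2<\infty$.
\end{proof}

The condition on $L_0$ can be met by scaling the reward, which changes neither $\alpha^*$ nor $\beta^*$. The next result shows that the root $\lambda$, which controls the margin, is also the exponent of convergence. For $u\in\real^q_{\ge0}$, write $|u|=\sum_ju_j$ and $\Lc_u=V_0+\sum_ju_jV_j$.

\begin{theorem}\longthmtitle{Local rate}\label{th:rate}
In the setting of Theorem~\ref{th:safe}(i), let $V_0,\dots,V_q$ be twice continuously differentiable. Let $\theta^*$ be a KKT point with active set $I\ne\emptyset$, linearly independent active gradients, and multipliers $u_j^*>0$ for $j\in I$. Suppose that $\nabla^2\Lc_{u^*}(\theta^*)-\alpha(1+\beta|u^*|)\mathbf I_d$ is positive definite on the orthogonal complement of the active gradients, and that
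\begin{equation}\label{eq:small}
L_0K_1(\lambda)+\alpha(L_0+L|u^*|)K_2(\lambda)^2<\tfrac12 .
\end{equation}
Then $V_0(\theta_i)-V_0(\theta^*)=i^{-\lambda+o(1)}$ on $\Omega\cap\{\theta_i\to\theta^*\}$.
\end{theorem}
\begin{proof}
Let $F=V_0-V_0(\theta^*)$. By Finsler's lemma and continuity, there is $\gamma>0$ such that $\Lc_u+\gamma\sum_{j\in I}V_j^2$ is $\alpha(1+\beta|u|)$-strongly convex on a fixed ball about $\theta^*$, for all $u$ near $u^*$. For $u=u^*$, its minimizer is $\theta^*$. Hence there is $c>0$ such that $F\ge c\sum_{j\in I}|V_j|$ at feasible points near $\theta^*$. Together with Theorem~\ref{th:safe}(i), this gives the lower bound.

For the upper bound, fix $s\in(0,\lambda)$ and define $\eta>0$ by $\alpha(1-\eta)=\alpha_s$. Strong convexity gives
\begin{equation}\label{eq:sc}
\Lc_u(\theta)-V_0(\theta^*)+\nabla\Lc_u(\theta)^\top(\theta^*-\theta)+\frac{\alpha(1+\beta|u|)}2\norm{\theta^*-\theta}^2\le2\gamma B\norm{\theta^*-\theta}\sum_{j\in I}|V_j(\theta)|\le\eta F(\theta)
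\end{equation}
for feasible $\theta$ close enough to $\theta^*$. The data of the subproblems converge to those at $\theta^*$. The limit subproblem is strictly feasible and has the unique primal-dual solution $(0,u^*)$. The multipliers $u^i$ of the subproblems are therefore bounded, and passing to the limit in their KKT conditions gives $u^i\to u^*$.

Now average~\eqref{eq:sc}, with $u=u^i$, over $\theta=\theta(t-r)$ and $r\sim\mu$. The part of the past on which~\eqref{eq:sc} may fail has mass $O(e^{-t})$. Let $\zeta=\alpha(\theta^*-\bar\theta(t))$. Apply Jensen's inequality to the quadratic term, and note that the trace of the covariance of $\nabla\Lc_u(\theta)$ and $\theta$ is at most $(L_0+L|u|)D_2^2$. After multiplying by $\alpha$ and using Proposition~\ref{prop:est}(i), we get
\[
\alpha_s\bar F+\Big[\widehat G_{0,i}^\top\zeta+\tfrac12\norm\zeta^2+\sum_ju^i_j\big(\alpha\widehat V_{j,i}+\widehat G_{j,i}^\top\zeta+\tfrac\beta2\norm\zeta^2\big)\Big]\le\alpha(L_0+L|u^i|)D_2^2+O(\eps).
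\]
The bracket is the Lagrangian of the subproblem, so it is at least $\widehat G_{0,i}^\top\xi_i+\frac12\norm{\xi_i}^2$. Choose $L'>L_0+L|u^*|$ so that~\eqref{eq:small} still holds with $L'$ in place of $L_0+L|u^*|$. Then
\[
\tfrac d{dt}F(\theta)+\alpha_s\bar F\le-\tfrac12\norm{\dot\theta}^2+L_0D_1\norm{\dot\theta}+\alpha L'D_2^2+O(\eps)
\]
for large $t$, and for all $t\ge0$ after enlarging the implied constant. By Lemma~\ref{lem:hardy}, $W_s[F\circ\theta]$ is bounded above. Lemma~\ref{lem:fact}(iii) gives $F(\theta_i)=O(i^{-s})$.
\end{proof}

\section{Examples}

We evaluate the thresholds for several memories.

\textbf{Pure delay}: If the data in~\eqref{eq:flow} are $r_0$ time units old, then $M(s)=e^{sr_0}$. The flow is safe exactly when $\alpha r_0\le1/e$ and $\beta\ge4L(e^{\lambda r_0/2}-1)/\lambda$. The latter bound lies between $2Lr_0$ and $4(\sqrt e-1)Lr_0$.

\textbf{Running averages}: Let $f(u)=mu^{m-1}$ with $m\ge1$. For $\kappa=0$, the estimates can be updated recursively, so no episode is stored. Here $M(s)=m/(m-s)$, and
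\[
\alpha^*=\frac12-\frac1{4m},\qquad\beta^*=\frac{8L}{m\big(3+\sqrt{1-4\alpha/m}\big)} .
\]
The case $m=1$ gives the conditions in the abstract. With $\beta\ge\beta^*$, the flow is safe for all $\alpha\le m/4$. For $\alpha^*\le\alpha\le m/4$, the violations are thus due to sampling noise, and no enlargement of the initial batch prevents them.

\textbf{Sliding windows}: If the oldest fraction $p$ of the episodes is discarded, then $U$ is uniform on $[p,1]$ and $\alpha^*=(1+\sqrt p)/4$. As $p\to1$, the quantities $K_1(\lambda)$, $K_2(\lambda)$, and $\beta^*$ tend to zero, uniformly in $\alpha<\alpha^*$. Consider a local minimizer on the boundary of $\Cc$ that satisfies linear independence, strict complementarity, and the second-order sufficient condition. Scale the reward so that the reduced Hessian of the Lagrangian exceeds the identity, and take $\beta=\beta^*$ and $p$ close to one. The hypotheses of Theorems~\ref{th:conv} and~\ref{th:rate} then hold for every $\alpha<\alpha^*$, and $\lambda\uparrow1/2$ as $\alpha\uparrow\alpha^*$. So any local exponent below $1/2$, in terms of the total number of episodes, is attained without importance weights.

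\section{Conclusions}

We have shown that RSGF-RL can reuse its whole history without importance weights and remain safe at every iteration, and we have found the exact set of parameters for which it does. The gain $\alpha$ must be small enough that the margin neither oscillates nor decays as fast as the sampling error. The coefficient $\beta$ must be large enough to absorb the lag in the gradients. Clipped weights raise the critical gain to $1/2$, a value that unweighted sliding windows approach. Three limitations remain. The condition on $\beta$ for clipped weights is only sufficient. The rate in Theorem~\ref{th:rate} is local and asymptotic, and is not a worst-case complexity bound. Finally, the stochastic results concern the stepsize $1/i$, and do not cover the nonvanishing stepsizes used in the experiments of~\cite{MMC}.

\appendices
\section{Results from Probability Theory}

We collect the standard facts used in the proofs.

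\begin{lemma}\longthmtitle{Pinelis' inequality~\cite[Theorem 3.5]{Pin}}\label{lem:pinelis}
Let $X_1,\dots,X_K$ be martingale differences in a Euclidean space, with $\norm{X_k}\le b_k$ for constants $b_k$. Then, for every $r>0$,
\[
\Pb\Big(\Big\lVert\sum_kX_k\Big\rVert\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_kb_k^2}\Big).
\]
\end{lemma}

\begin{lemma}\longthmtitle{One-sided anticoncentration}\label{lem:anti}
If $\E[Y]=0$, $\E[Y^2]\ge a>0$, and $\E[Y^4]\le b$, then $\Pb(Y\le-c)\ge c$ for some $c>0$ that depends only on $a$ and $b$.
\end{lemma}
\begin{proof}
Let $h=a^{3/2}/(4b^{1/2})$. H\"older's inequality gives $\E[(-Y)_+]=\frac12\E|Y|\ge2h$. The Cauchy--Schwarz inequality gives $\E[(-Y)_+]\le h+b^{1/4}\,\Pb(Y\le-h)^{1/2}$. Take $c=\min\{h,h^2/b^{1/2}\}$.
\end{proof}

\begin{lemma}\longthmtitle{L\'evy's zero-one law~\cite{Dur}}\label{lem:levy}
If an event $E$ belongs to the $\sigma$-algebra generated by a filtration $\{\Fc_K\}$, then $\Pb(E\mid\Fc_K)$ converges almost surely to the indicator of $E$.
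\end{lemma}

\end{document}
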